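\documentclass[12pt,letterpaper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{fact}[lemma]{Fact}
\newtheorem{remark}[lemma]{Remark}

\def\F{\mathbb{F}_2}
\def\K{\mathbb{K}}
\def\P{\mathbb{P}}
\def\U{\mathcal{U}}
\def\T{\mathcal{T}}
\def\G{\mathcal{G}}
\newcommand{\Ex}{\mathop{\bf E\/}}
\newcommand{\dir}{\operatorname{dir}}

\title{Replay Is No Substitute for Good Memory:\\
A Tight Tradeoff for Parity Learning\\ with Stored Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that parity learning stays hard for a learner that may keep, free of
charge, $99\%$ as many samples as are needed to determine the secret.

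More precisely, the learner reads $m$ random linear equations in an unknown
$x\in\F^n$. Besides $s$ bits of working memory, it has a read-only buffer for
$q$ of the equations. It chooses them adaptively, replaces them at will, and
rereads them without limit. We prove that, for at least linear $s$ and at least
polynomial $m$, learning becomes possible exactly when
$$s+n\log m=\Omega\big((n-q)^2\big).$$
Thus a buffer of $0.99n$ samples still leaves a choice between quadratic memory
and exponentially many samples. With linear memory and polynomially many
samples, the smallest buffer that suffices has size $n-\Theta(\sqrt{n\log n})$.

Earlier one-pass lower bounds charge for every stored bit, and no bound of that
kind can hold beyond $q=n/4$. Our proof combines Raz's reduction to affine
branching programs with the polynomial method used for Kakeya sets.

As an application, Raz's bounded-storage encryption scheme remains secure
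against an attacker who, in addition to a small quadratic memory, keeps any
$0.99n$ ciphertexts at a time.
\end{abstract}
\newpage

\section{Introduction}

A learner that can keep $n$ samples can learn a parity on $n$ bits with no other
memory: it collects $n$ independent equations and solves them. A learner that
can keep no samples needs $\Omega(n^2)$ bits of memory or $2^{\Omega(n)}$
samples. This was conjectured by Steinhardt, Valiant and Wager~\cite{SVW} and
proved by Raz~\cite{Raz16}.

What happens in between? How many samples may be stored for free before the lower
bound breaks down? We show that the answer is $n-o(n)$, and we find the order of
the $o(n)$ term. We first discuss what this means for learning, for
computation and for encryption.

\subsection{Learning Theory}

A learner can remember its data by keeping examples, or by keeping a summary
computed from them. Learners that keep a bounded number of examples were studied
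by Floyd~\cite{Floyd}, and are closely related to sample
compression~\cite{FW}. In continual learning, such a store is called a
{\em replay buffer}; see~\cite{CPP} for memory lower bounds in that setting.

Our result shows that the two kinds of memory are far from interchangeable.
Gaussian elimination learns a parity with $\frac{n^2}{4}+O(n)$
bits~\cite[Footnote~1]{Raz16}. A buffer of $0.99n$ samples occupies almost four
times as many bits, and holds $99\%$ of the information about~$x$. Nevertheless,
a learner that has this buffer and $o(n^2)$ further bits needs exponentially many
samples, whatever its replacement policy.

The known one-pass lower bounds for parity learning~\cite{Raz16,Raz17,GRT18,FD}
are stated in terms of the total number of bits kept. The best constant that we
know of in the literature is due to Farhat and Didehvar~\cite{FD}: for every
$c<\frac16$, a learner with $cn^2$ bits needs $2^{\Omega(n)}$ samples. Since a
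sample occupies $n+1$ bits, this says nothing about buffers of size $q\ge n/6$.
Because of Gaussian elimination, no improvement of the constant could reach
beyond $q=n/4$. Our lower bound has the same constant $\frac16$ when $q=0$, and
remains meaningful up to $q=n-O(\sqrt{n\log n})$.

A buffer is also more useful than it first appears. By waiting for a sample that
begins with prescribed bits, the learner can {\em write} into a read-only buffer.
This is the source of the term $n\log m$ in our tradeoff. Up to constant factors,
we show that a stored sample is good for just two things: eliminating one
variable, and carrying $\log m$ bits.

\subsection{Computational Complexity}

Raz~\cite[Section~1.2]{Raz16} attributes the gap between exponential lower bounds
for learning and the much weaker known bounds for computation to one feature: in
the usual model of computation, the input is stored for free. Our result
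measures how much of the input can be stored for free.

Consider an algorithm with unlimited running time and read-only random access to
a list of $m$ samples. It must {\em open} a sample before reading it, and it
cannot reopen a sample that it has {\em closed}. An unopened sample is
distributed like a fresh one. Hence, if at most $q$ samples are open at a time,
the algorithm is a learner with a buffer of size~$q$, with $O(q\log m)$ extra
bits for addresses. By Theorem~\ref{thm:lower}, if $m=2^{o(n)}$ and the algorithm
finds $x$ in space $o(n^2)$, then $q\ge n-o(n)$. So it must, at some point, keep
nearly a complete system of equations open.

A different way to allow rereading is to give the learner several
passes~\cite{GRT19,LTWY}. Zhang~\cite{Zhang} recently showed that with $p$ passes
the memory needed is $\Theta(n+n^2/p)$. That model limits how often a sample is
read. Ours puts no limit on that, and limits instead how many samples are
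available at once.

\subsection{Cryptography}

In the encryption scheme of~\cite{Raz16}, the key is $x\in\F^n$, and a bit $M$ is
sent as $(a,\,M+a\cdot x)$ for a fresh random $a$. Suppose that the attacker has
access to an archive, which holds any $(1-\delta)n$ ciphertexts of his choice
unchanged. He may read the archive freely, and exchange any entry for the current
ciphertext.

Fix $0<\delta\le\frac12$, and let the attacker's own memory be $\delta^2n^2/7$
bits. Corollary~\ref{cor:prg} implies that he has exponentially small advantage
in distinguishing the encryptions of two given sequences of
$2^{\Omega(\delta^2n)}$ bits. (Converting stored samples into stored ciphertexts
takes one extra bit per entry.) The exponent has the right order: by
Theorem~\ref{thm:upper}, he can recover the key from $2^{O(\delta^2n)}$
encryptions of known bits, using only linear memory.

\subsection{Our Results}

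\subsubsection*{Parity Learning with a Buffer}

The secret $x$ and the vectors $a_1,\ldots,a_m$ are independent and uniform in
$\F^n$. At time $t$ the learner receives the sample $(a_t,b_t)$, where
$b_t=a_t\cdot x$. Between steps it keeps $s$ bits of {\em memory}, and a
{\em buffer} of at most $q<n$ samples that it has received. It knows the time,
and may compute any function of the memory, the buffer and the current sample.
Throughout the paper,
$$\Delta=n-q.$$

\subsubsection*{Main Results}

\begin{theorem}\label{thm:lower}
Let $\ell$ be a positive integer such that
$$s+4n\ell\le\frac{\Delta^2}{6}.$$
Then every learner with memory $s$, buffer size $q$ and $m\ge1$ samples outputs
$x$ with probability at most $n^3m\cdot2^{-\ell}$.
\end{theorem}

\begin{theorem}\label{thm:upper}
There is a constant $C$ such that the following holds. Let $0\le\ell\le\Delta$ be
an integer, and let
$$s\ge Cn+\max\left\{0,\ \frac{\Delta^2}{4}-q\ell\right\}.$$
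Then some learner with memory $s$, buffer size $q$ and $Cn^32^{\ell}$ samples
outputs $x$ with probability at least $0.99$.
\end{theorem}

\begin{corollary}\label{cor:tight}
Let $n$ be sufficiently large, $s\ge2Cn$ and $m\ge n^7$.
\begin{enumerate}
\item If $s+n\log m\le\Delta^2/100$, every learner succeeds with probability at
most $1/m$.
\item If $s+n\log m\ge10\Delta^2$, some learner succeeds with probability at
least $0.99$.
\end{enumerate}
In particular, when $s+n\log m\le n^2/100$, the smallest buffer that allows
success probability $0.99$ has size $n-\Theta\big(\sqrt{s+n\log m}\big)$.
\end{corollary}

The tradeoff is tight up to constant factors; we do not determine the exact
constants. Theorem~\ref{thm:lower} follows from the stronger
Theorem~\ref{thm:main}, which is stated and proved in Section~\ref{sec:lower}.
Theorem~\ref{thm:upper} and Corollary~\ref{cor:tight} are proved in
Section~\ref{sec:upper}.

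\section{Preliminaries}

Logarithms are in base~2, and $[n]=\{1,\ldots,n\}$. We write $\P_X$ for the
distribution of a random variable $X$. For a real function $g$ on a finite set,
$|g|_1$ is its $\ell_1$ norm and $g_+=\max\{g,0\}$.

Affine subspaces are nonempty. For an affine subspace $W$, we write $\U_W$ for
the uniform distribution on $W$, and $\dir(W)$ for the linear subspace parallel
to $W$. For a vector, a tuple of vectors or a matrix $Z$, we write $Z^\perp$ for
the space of all vectors orthogonal to the vectors (or columns) of $Z$.

Whenever an integer $\ell$ is given, we put $\theta=2^{-\ell}$.

\begin{fact}\label{fact:zeros}
Let $f$ be a nonzero polynomial over a field, of degree less than $D$ in the
variable $X$. Then fewer than $D$ substitutions $X=c$ turn $f$ into the zero
polynomial.
\end{fact}

Indeed, view $f$ as a polynomial in the other variables. One of its coefficients
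is a nonzero polynomial in $X$, and $c$ must be a root of it.

\section{Proof Outline}

\subsubsection*{The High-Level Approach}

As in~\cite{Raz16}, we first replace the learner by one whose knowledge is an
affine subspace $W$, on which the secret is nearly uniform. We then show that
$W$ is unlikely to become small.

The buffer alone confines the secret to a subspace of dimension $\Delta$. We fix
$k\approx\Delta/3$, and consider the first time that $W$ has codimension $k$
inside that subspace. For each content of the buffer, there are about
$2^{k(\Delta-k)}$ subspaces of codimension $k$. A learner with small memory uses
only a tiny fraction of them. So it suffices to prove that a learner cannot
{\em steer} the pair (buffer, subspace) into a prescribed sparse set of pairs.

\subsubsection*{Lower Bounds for Subspace Processes}

Raz~\cite[Lemma~7.1]{Raz16} bounds the probability of reaching each target
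subspace separately. A step makes progress only if $a_t$ lies in the span of the
current equations and the target equations. When $q>n/2$, this span may be the
whole space, and the argument gives nothing.

We treat all the targets together. We maintain an $n\times r$ matrix $Z$ whose
columns are independent vectors of $\dir(W)$, where $r$ is a little less than
$\Delta-k$. When a sample $a$ arrives, we pick a spare vector $z\in\dir(W)$ with
$a\cdot z=1$, and replace $Z$ by
$$Z+z\,(a^TZ).$$
Now regard each row of $Z$ as one element of a large field $\K$ of
characteristic~2. Then $Z$ is a point of $\K^n$, and the update moves it along
the line in direction~$z$. The learner may influence the direction, but the step
$a^TZ$ is uniform among $2^r$ values. We add one coordinate for each entry of the
buffer, holding a hash of that entry. A step then moves the point to a random
position in one of a few planes through it.

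Since there are few targets, a nonzero polynomial of low degree vanishes on all
of them. It is unlikely to vanish at the starting point. If it does not vanish
at the current point, then it is nonzero on each plane through that point, so it
is unlikely to vanish at the next point. Hence the targets are probably never
reached.

This use of polynomials comes from Dvir's work on Kakeya sets~\cite{Dvir}. It is
closest to the bound of Balister, Bollob\'as, Lee and Narayanan on the smallest
percolating sets in line percolation~\cite[Theorem~2.3]{BBLN}. What is new here
is the representation of a learner as a walk to which the method applies.

\subsubsection*{From Branching Programs to Subspace Processes}

This part follows~\cite[Sections~4 and~6]{Raz16}, including the way errors are
kept additive. We make two changes. We group subspaces inside the solution space
of the buffer, and we let the grouping threshold depend on the remaining
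codimension. Each vertex then gives rise to about $2^{k^2/2}$ targets. The
resulting bound on the memory is about $k(\Delta-k)-k^2/2$, which is
$\Delta^2/6$ at $k=\Delta/3$.

\section{Distributions over Affine Subspaces}

The two lemmas of this section are variants of~\cite[Lemmas~4.1--4.3]{Raz16}.
Let $k,\ell\ge1$ be integers. Let $A\subseteq\F^n$ be an affine subspace of
dimension at least $k$, and let $W$ be a random affine subspace of $A$, of
codimension at most $k$. In this section, codimension is measured in $A$. Put
$$\lambda_i=\theta^2\,2^{-(k-i)}\quad(0\le i<k),\qquad
\rho_j=\prod_{i<j}\lambda_i\quad(0\le j\le k).$$
Thus $\rho_0=1$ and $\rho_k=2^{-k(k+1)/2-2k\ell}$.

\begin{lemma}\label{lem:one}
There is an affine subspace $S\subseteq A$, of some codimension $j\le k$, such
that
$$\Pr[W\subseteq S]\ge\rho_j\qquad\mbox{and}\qquad
\big|\Ex[\U_W\mid W\subseteq S]-\U_S\big|_1\le\theta.$$
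\end{lemma}

\begin{proof}
The first condition holds for $S=A$ and $j=0$. Choose $S$ satisfying it with
$j\le k$ as large as possible. If $j=k$, then $W\subseteq S$ implies $W=S$, and
we are done.

Suppose that $j<k$, and identify $S$ with $\F^d$. For $u\ne0$ and $b\in\F$, let
$p_{u,b}$ be the probability, given $W\subseteq S$, that $W$ lies in the
hyperplane $\{y:u\cdot y=b\}$. By the maximality of $j$,
$$p_{u,b}<\rho_{j+1}/\rho_j=\lambda_j.$$
A subspace of $S$ of dimension at least $d-(k-j)$ lies in fewer than $2^{k-j}$
hyperplanes of~$S$. Hence $\sum_{u,b}p_{u,b}\le2^{k-j}$.

Let $\mu=\Ex[\U_W\mid W\subseteq S]$. The character $(-1)^{u\cdot y}$ has mean
zero on every affine subspace on which it is not constant. So its mean under
$\mu$ is $p_{u,0}-p_{u,1}$. By Cauchy--Schwarz and Parseval,
$$|\mu-\U_S|_1^2\le\sum_{u\ne0}(p_{u,0}-p_{u,1})^2\le\sum_{u,b}p_{u,b}^2
\le\lambda_j2^{k-j}=\theta^2.$$
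\end{proof}

\begin{lemma}\label{lem:group}
There are a map $\gamma$ from the support of $W$ to affine subspaces of $A$, and
a set $\T$ of affine subspaces of $A$ of codimension $k$, such that:
\begin{enumerate}
\item $w\subseteq\gamma(w)$ for every $w$.
\item For every $S$ in the image of $\gamma$,
$\big|\Ex[\U_W\mid\gamma(W)=S]-\U_S\big|_1\le\theta$.
\item $|\T|\le2^{k(k+1)/2+(2k+1)\ell}$.
\item The probability that $\gamma(W)$ has codimension $k$ and is not in $\T$ is
at most $\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
We define $\gamma$ in rounds. In each round, apply Lemma~\ref{lem:one} to $W$
conditioned on the event that $\gamma(W)$ is still undefined. For the subspace
$S$ obtained, put $\gamma(w)=S$ for all the remaining $w\subseteq S$. Each round
handles at least one $w$, so the process ends. No $S$ is obtained twice. This
gives the first two properties.

Let $M=1/(\theta\rho_k)$, which is the bound in the third property. Let $\T$
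consist of the first $M$ subspaces of codimension $k$ that are obtained, or of all
of them if there are fewer. A round that yields codimension $k$ handles at least a
$\rho_k$ fraction of the remaining probability. After $M$ such rounds, the
remaining probability is at most $(1-\rho_k)^M\le e^{-1/\theta}\le\theta$. This
gives the fourth property.
\end{proof}

\section{Branching Programs with a Buffer}

\subsection{General Programs}

\begin{definition} {\bf Buffered Branching Program:}
A buffered branching program of length $m$, memory $s$ and buffer size $q$ has
layers $0,\ldots,m$. The vertices of each layer are the tuples
$(e_1,\ldots,e_q;\sigma)$, where $\sigma\in\{0,1\}^s$ and each entry $e_i$ is
either empty or an element of $\F^n\times\F$.

For each $(a,b)\in\F^n\times\F$, each vertex $u$ outside the last layer has one
edge labeled $(a,b)$, leading to a vertex $v$ of the next layer. Every entry of
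$v$ must be empty, or equal to an entry of $u$, or equal to $(a,b)$.

The computation starts in layer~0, with empty entries and $\sigma=0$, and follows
the edges labeled by the samples. We denote by $R_t$ the vertex reached in
layer~$t$. The output is a function of $R_m$.
\end{definition}

Note that the program may reorder and duplicate entries. Randomized learners
reduce to this definition by fixing their coins.

\subsection{Standard Programs}

It is convenient to have a buffer that is always full and that changes in only
one place at a time.

\begin{definition} {\bf Standard Program:}
A standard program is defined in the same way, with the following changes. No
entry is empty. Along an edge labeled $(a,b)$, either the entries stay the same,
or one of them is replaced by $(a,b)$. The computation starts at the random vertex
$$R_0=\big((a^1,a^1\cdot x),\ldots,(a^q,a^q\cdot x);\,0\big),$$
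where $(a^1,\ldots,a^q)$ is a uniformly random linearly independent tuple,
independent of $x$ and of $a_1,\ldots,a_m$.
\end{definition}

For a vertex $v$ of a standard program, let $B(v)\in(\F^n)^q$ be the tuple of
vectors in its entries, and let $A(v)$ be the set of solutions of these $q$
equations.

\begin{lemma}\label{lem:standard}
For every buffered branching program there is a standard program, with the same
length and buffer size and with $q\lceil\log n\rceil$ more bits of memory, whose
vertex at each time determines the vertex of the original program.
\end{lemma}

\begin{proof}
Keep, for each entry of the original program, a pointer in $\{0,\ldots,q\}$. It
says that the entry is empty, or where its content is held. All pointers are
initially~0. Since $q<n$, a pointer takes at most $\lceil\log n\rceil$ bits. When
the original program stores the current sample, at most $q-1$ of the old contents
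are still needed. So some place is free to receive the sample. All other changes
affect only the pointers and $\sigma$.
\end{proof}

\subsection{Subspace Processes}

The next definition keeps only those features of an affine branching
program~\cite{Raz16} that our lower bound uses. It involves no bound on memory.

\begin{definition} {\bf Subspace Process:}
A subspace process of length $m$ consists of random tuples
$B_0,\ldots,B_m\in(\F^n)^q$, linear subspaces $L_0,\ldots,L_m\subseteq\F^n$ and
vectors $a_1,\ldots,a_m\in\F^n$, such that:
\begin{enumerate}
\item {\bf Start:} $B_0$ is a uniformly random linearly independent tuple, and
$L_0=B_0^\perp$.
\item {\bf Freshness:} $a_t$ is uniform, and is independent of the collection of
all variables with index less than $t$.
\item {\bf Buffer:} $B_t$ equals $B_{t-1}$, or is obtained from it by replacing
one vector by $a_t$.
\item {\bf Soundness:} $L_t\supseteq L_{t-1}\cap a_t^\perp$.
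\end{enumerate}
A {\em $k$-target} is a pair $(B,L)$, where $B\in(\F^n)^q$ and $L$ is a linear
subspace of dimension $\Delta-k$. The process {\em hits} a set $\G$ of
$k$-targets if $\dim L_t\le\Delta-k$ for some $t$, and $(B_t,L_t)\in\G$ for the
first such $t$.
\end{definition}

\section{From Branching Programs to Subspace Processes}

We say that {\em $x$ is $(d,\epsilon)$-hidden at time $t$} if there are a random
vertex $V$, a random affine subspace $W$ of dimension greater than $d$, and a
point $y$ that is uniform on $W$ given $(V,W)$, such that
$$\big|\P_{R_t,x}-\P_{V,y}\big|_1\le\epsilon.$$

\begin{lemma}\label{lem:reduction}
Consider a standard program of length $m\ge1$ and memory $s'$. Let $k,\ell\ge1$
and $k+\ell\le\Delta$. There are a subspace process of length $m$ and a set $\G$
of $k$-targets such that:
\begin{enumerate}
\item $|\G|\le m\cdot2^{q(n+1)+s'}\cdot2^{k(k+1)/2+(2k+1)\ell}$.
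\item If the process hits $\G$ with probability $p$, then $x$ is
$(\Delta-k,\ 2p+6m\theta)$-hidden at every time $t\le m$.
\end{enumerate}
\end{lemma}

\begin{proof}
We construct an ideal run $(V_t,W_t)$ of the program, in which the secret is
drawn anew from $W_{t-1}$ before step $t$. The run may halt. As long as it has
not halted, it satisfies
\begin{equation}\label{eq:inv}
B(V_t)\mbox{ is linearly independent},\qquad W_t\subseteq A(V_t),\qquad
\dim W_t>\Delta-k.
\end{equation}

\subsubsection*{The Ideal Run:}

Let $V_0$ be distributed as $R_0$, and let $W_0=A(V_0)$. If the run has not halted
before step $t$, that step is as follows.

Choose $y_{t-1}$ uniformly in $W_{t-1}$, and $a_t$ uniformly in $\F^n$, with fresh
randomness. Put $b_t=a_t\cdot y_{t-1}$. If $a_t\in\dir(W_{t-1})^\perp$, keep the
pair $(V_{t-1},W_{t-1})$ and halt. We call this an {\em early halt}.

Otherwise, let $V_t$ be the vertex reached from $V_{t-1}$ along the edge labeled
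$(a_t,b_t)$, and let
$$W'_t=\{y\in W_{t-1}:a_t\cdot y=b_t\}.$$
The span of $B(V_{t-1})$ lies in $\dir(W_{t-1})^\perp$, and $a_t$ does not. So
$B(V_t)$ is linearly independent, and $\dim A(V_t)=\Delta$. Every equation stored
in $V_t$ holds on $W'_t$, and $\dim W'_t\ge\Delta-k$. Hence $W'_t$ is a subspace
of $A(V_t)$ of codimension at most $k$.

For each vertex $v$ that is reached in this way with positive probability, apply
Lemma~\ref{lem:group} in $A(v)$ to the distribution of $W'_t$ conditioned on that
event. We obtain a map $\gamma_{t,v}$ and a set $\T_{t,v}$. Put
$$W_t=\gamma_{t,V_t}(W'_t).$$
If $\dim W_t=\Delta-k$, halt. Otherwise, \eqref{eq:inv} holds at time $t$.

After a halt, we keep $(V_t,W_t)$ fixed and continue to draw fresh vectors $a_t$.
Then $B_t=B(V_t)$ and $L_t=\dir(W_t)$ form a subspace process. Let $\G$ be the set
of all pairs $(B(v),\dir(S))$ with $S\in\T_{t,v}$ for some $t\in[m]$ and some $v$.
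A layer has at most $2^{q(n+1)+s'}$ vertices, so the first property holds.

\subsubsection*{The Probability of Halting:}

In each step, an early halt has probability at most $2^{-(\Delta-k)}\le\theta$.
By Lemma~\ref{lem:group}, the probability of halting in step $t$ with
$\dim W_t=\Delta-k$ and $W_t\notin\T_{t,V_t}$ is also at most $\theta$. In any
other halt, the process hits $\G$. Therefore
\begin{equation}\label{eq:halt}
\Pr[\mbox{the run halts}]\le p+2m\theta.
\end{equation}

\subsubsection*{The Ideal Run Is Accurate:}

Let $E_t$ be the event that the run has not halted in steps $1,\ldots,t$, and let
$y_m$ be uniform on $W_m$. Put
$$\mu_t=\P_{R_t,x},\qquad\nu_t(v,y)=\Pr[E_t,\ V_t=v,\ y_t=y].$$
We prove by induction that
\begin{equation}\label{eq:acc}
\big|(\nu_t-\mu_t)_+\big|_1\le t\theta.
\end{equation}
Given $R_0$, the secret is uniform on $A(R_0)$. So $\nu_0=\mu_0$.

Let $\Lambda$ be the stochastic map that takes $(u,y)$, chooses a uniform $a$, and
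returns $(v,y)$, where $v$ is reached from $u$ along the edge labeled
$(a,a\cdot y)$. Then $\mu_t=\Lambda\mu_{t-1}$. Define
$$\nu'_t(v,y)=\Pr[E_t,\ V_t=v,\ y_{t-1}=y].$$
Halting only removes probability, so $\nu'_t\le\Lambda\nu_{t-1}$ pointwise.

Condition on $E_{t-1}$ and on $V_{t-1},W_{t-1},a_t,b_t$. This determines whether
$E_t$ holds. If it holds, then $V_t$, $W'_t$ and $W_t$ are determined, and
$y_{t-1}$ is uniform on $W'_t$. Now condition only on $E_t$, $V_t=v$ and $W_t=S$.
The distribution of $y_{t-1}$ is then the mixture in the second property of
Lemma~\ref{lem:group}, so it is within $\theta$ of $\U_S$. The distribution of
$y_t$ is exactly $\U_S$. Averaging over $v$ and $S$ gives
$|\nu_t-\nu'_t|_1\le\theta$. Hence
$$\big|(\nu_t-\mu_t)_+\big|_1
\le\theta+\big|(\Lambda(\nu_{t-1}-\mu_{t-1}))_+\big|_1
\le\theta+\big|(\nu_{t-1}-\mu_{t-1})_+\big|_1,$$
which proves~\eqref{eq:acc}.

Finally, let $V=V_t$. Let $W=W_t$ if $E_t$ holds, and $W=\F^n$ otherwise. Let $y$
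be uniform on $W$. Then $\dim W>\Delta-k$, and $\P_{V,y}$ is the sum of $\nu_t$
and a measure of mass $1-\Pr[E_t]$. By \eqref{eq:halt} and~\eqref{eq:acc},
$$\big|\P_{V,y}-\mu_t\big|_1=2\big|(\P_{V,y}-\mu_t)_+\big|_1
\le2(m\theta+p+2m\theta).$$
\end{proof}

\section{Time-Space Lower Bounds with a Buffer}\label{sec:lower}

There are about $2^{qn+k(\Delta-k)}$ targets $(B,L)$ with $B$ linearly independent
and $L\subseteq B^\perp$. The next lemma is the main step of the proof. It says
that a process of length much less than $2^\ell$ cannot be steered into a
prescribed $2^{-2n\ell}$ fraction of them.

\begin{lemma}\label{lem:steer}
Let $1\le k\le\Delta/2$ and $2\le\ell\le\Delta/24$. Let $\G$ be a set of
$k$-targets with
$$|\G|<2^{\,qn+k(\Delta-k)-(q+n+k)\ell}.$$
Then every subspace process of length $m\ge1$ hits $\G$ with probability at most
$n^3m\theta/5$.
\end{lemma}

\begin{proof}
Let $r=\Delta-k-\ell$. Note that $r\ge\ell$, that $n-r=q+k+\ell$, and that
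$n\ge48$. A {\em frame in $L$} is an $n\times r$ matrix over $\F$ whose columns
are linearly independent vectors of~$L$.

\subsubsection*{Carrying a Frame Along the Process:}

Let $Z_0$ be a uniformly random frame in $L_0$, chosen with fresh randomness.
Suppose that a frame $Z_{t-1}$ in $L_{t-1}$ has been defined, and that
$\dim L_{t-1}>\Delta-k=r+\ell$. Choose $z_1,\ldots,z_\ell\in L_{t-1}$ that are
linearly independent together with the columns of $Z_{t-1}$. The choice is made by
a fixed rule, depending only on $L_{t-1}$ and $Z_{t-1}$.

If $a_t\cdot z_j=0$ for all $j$, we say that step $t$ is {\em stuck}, and we
define no more frames. Given the past, this has probability $\theta$. Otherwise,
take the first $j$ with $a_t\cdot z_j=1$, and put
\begin{equation}\label{eq:update}
Z_t=Z_{t-1}+z_j\,(a_t^TZ_{t-1}).
\end{equation}
Then $a_t^TZ_t=0$, so the columns of $Z_t$ lie in
$L_{t-1}\cap a_t^\perp\subseteq L_t$. They are linearly independent, because they
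agree with the columns of $Z_{t-1}$ modulo $z_j$. Thus $Z_t$ is a frame in~$L_t$.

\subsubsection*{The Polynomial:}

Let $h:\F^n\to\F^{n-r}$ be a uniformly random linear map, independent of the
process and of the frames. For an $n\times r$ matrix $Z$ of rank $r$, put
$$\kappa(Z)=|Z^\perp\cap\ker h|.$$
Since $|Z^\perp|=2^{n-r}$, for every fixed $Z$ we have
\begin{equation}\label{eq:kappa}
\Ex_h[\kappa(Z)]=1+(2^{n-r}-1)2^{-(n-r)}<2.
\end{equation}

Let $\K$ be the field with $2^n$ elements. Fix $\F$-linear injections of
$\F^{n-r}$ and of $\F^r$ into $\K$, and regard both spaces as subsets of $\K$. For
$B=(a^1,\ldots,a^q)$ and a matrix $Z$ with rows $\zeta_1,\ldots,\zeta_n\in\F^r$,
define the point
$$\pi(B,Z)=\big(h(a^1),\ldots,h(a^q),\zeta_1,\ldots,\zeta_n\big)\in\K^{q+n}.$$

Call $\pi(B,Z)$ a {\em target point} if $Z$ is a frame in $L$ for some
$(B,L)\in\G$. Each such $L$ has at most $2^{r(\Delta-k)}$ frames. Since
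$k(\Delta-k)-k\ell=kr$, the number of target points is less than
$$2^{\,qn+kr-(q+n)\ell}\cdot2^{r(\Delta-k)}
=2^{\,qn+r\Delta-(q+n)\ell}
=\big(\theta2^{n-r}\big)^q\,\big(\theta2^r\big)^n.$$
The right-hand side counts the monomials of degree less than $\theta2^{n-r}$ in
each of the first $q$ variables, and less than $\theta2^r$ in each of the last $n$
variables. Vanishing at a point is one linear condition on the coefficients.
Hence some nonzero polynomial $f$ over $\K$, with these degree bounds, vanishes at
all target points. Fix one such $f$ for each $h$.

Write $\pi_t=\pi(B_t,Z_t)$ whenever $Z_t$ is defined. If the process hits $\G$ at
time $t$ and no step is stuck, then $Z_0,\ldots,Z_t$ are defined and $\pi_t$ is a
target point. So, if the process hits $\G$, one of the following happens:
\begin{enumerate}
\item[(a)] Some step is stuck. This has probability at most $m\theta$.
\item[(b)] $f(\pi_0)=0$.
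\item[(c)] For some $t\in[m]$, the frame $Z_t$ is defined, $f(\pi_{t-1})\ne0$ and
$f(\pi_t)=0$.
\end{enumerate}

\subsubsection*{The Starting Point:}

The pair $(B_0,Z_0)$ is uniform among all pairs $(B,Z)$ in which $B$ is linearly
independent and $Z$ is a frame in $B^\perp$.

Consider another experiment, also independent of $h$. Choose a uniform
$n\times r$ matrix $Z$, and then choose $a^1,\ldots,a^q$ independently and
uniformly in $Z^\perp$. Let $B=(a^1,\ldots,a^q)$. Let $E$ be the event that $Z$ has
rank $r$ and $B$ is linearly independent. All outcomes in $E$ are equally likely.
So, given $E$, the pair $(B,Z)$ is distributed as $(B_0,Z_0)$. Also,
$$\Pr[E]\ge1-2^{r-n}-2^{q-(n-r)}\ge1-2\theta\ge\tfrac12.$$

Fix $h$, and substitute the coordinates of $\pi(B,Z)$ into $f$ one at a time,
beginning with the rows of $Z$. The rows are independent and uniform in $\F^r$. By
Fact~\ref{fact:zeros}, each of them turns a nonzero polynomial into zero with
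probability at most $\theta$. Next fix $Z$, of rank $r$. The values $h(a^i)$ are
independent, and each takes any given value with probability at most
$\kappa(Z)2^{-(n-r)}$. So each turns a nonzero polynomial into zero with
probability at most $\kappa(Z)\theta$. Averaging over $h$ and $Z$, and
using~\eqref{eq:kappa},
$$\Pr[E\mbox{ and }f(\pi(B,Z))=0]\le n\theta+2q\theta\le3n\theta.$$
Therefore (b) has probability at most $6n\theta$.

\subsubsection*{A Single Step:}

Fix $t\in[m]$. Condition on $h$, on $Z_0$, and on the process before step $t$.
Suppose that $Z=Z_{t-1}$ is defined, that $\dim L_{t-1}>\Delta-k$, and that
$f(\pi_{t-1})\ne0$. The vectors $z_1,\ldots,z_\ell$ are now fixed, and $a_t$ is
still uniform.

For $i\in\{0,\ldots,q\}$ and $j\in[\ell]$, define a polynomial $g_{i,j}(X,Y)$ by
evaluating $f$ at the following point. Start from $\pi_{t-1}$. If $i\ge1$, replace
its $i$-th coordinate by $X$. Then add $Yz_j$ to the vector of its last $n$
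coordinates, where $z_j\in\F^n\subseteq\K^n$.

For a suitable value of $X$ and for $Y=0$, this point is $\pi_{t-1}$. Hence
$g_{i,j}$ is not the zero polynomial. Its degree in $X$ is less than
$\theta2^{n-r}$, and its degree in $Y$ is less than $n\theta2^r$. Applying
Fact~\ref{fact:zeros} twice, we see that it has at most $(n+1)\theta2^n$ zeros in
$\F^{n-r}\times\F^r$. The linear map $a\mapsto(h(a),a^TZ)$ has a kernel of size
$\kappa(Z)$. Therefore
$$\Pr_{a_t}\big[g_{i,j}(h(a_t),a_t^TZ)=0\big]\le\kappa(Z)(n+1)\theta.$$

If step $t$ is not stuck, then the buffer property and~\eqref{eq:update} give
$$f(\pi_t)=g_{i,j}(h(a_t),a_t^TZ)$$
for some $i$ and $j$. Here $i$ is the position replaced in the buffer, or $0$ if
there is none. These indices may depend on $a_t$, so we take a union bound over
all $(q+1)\ell$ pairs. The conditional probability of (c) at step $t$ is thus at
most $(q+1)\ell(n+1)\theta\,\kappa(Z_{t-1})$. The same bound holds trivially
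if $Z_{t-1}$ is defined but one of the other two suppositions fails.

The frames are independent of $h$. So, by~\eqref{eq:kappa}, the probability of (c)
at step $t$ is at most
$$2(q+1)\ell(n+1)\theta\le2\cdot n\cdot\frac{n}{24}\cdot2n\cdot\theta
=\frac{n^3\theta}{6}.$$

Adding the bounds for (a), (b) and (c), the process hits $\G$ with probability at
most $m\theta+6n\theta+n^3m\theta/6\le n^3m\theta/5$.
\end{proof}

\begin{theorem}\label{thm:main}
Consider a buffered branching program of length $m\ge1$, memory $s$ and buffer
size $q<n$. Let $\ell$ be a positive integer with $s+4n\ell\le\Delta^2/6$, and let
$\epsilon=n^3m\cdot2^{-\ell}$. Then $x$ is $(2\Delta/3,\,\epsilon)$-hidden at every
time $t\le m$. In particular, the program outputs $x$ with probability at most
$\epsilon$.
\end{theorem}

\begin{proof}
Since $\Delta\le n$, the assumption gives $\Delta\ge24\ell$. The theorem is
trivial if $\epsilon\ge2$. So we may assume that $2^\ell\ge nm$. In particular,
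$\ell\ge\lceil\log n\rceil\ge2$ and $\ell\ge\log m$.

By Lemma~\ref{lem:standard}, it suffices to consider a standard program with
memory $s'\le s+q\ell$, since applying a function to the vertex does not increase
$\ell_1$ distance. Let $k=\lfloor\Delta/3\rfloor$, and let $\G$ be the set given
by Lemma~\ref{lem:reduction}. The hypothesis of Lemma~\ref{lem:steer} on $|\G|$
holds provided that
$$\log m+q(n+1)+s'+\frac{k(k+1)}{2}+(2k+1)\ell<qn+k(\Delta-k)-(q+n+k)\ell.$$
Equivalently, we need
\begin{equation}\label{eq:count}
s'+\log m+(3k+q+n+1)\ell+q+\frac k2<k\Delta-\frac{3k^2}{2}.
\end{equation}
The right-hand side equals
$\frac{\Delta^2}{6}-\frac32\left(\frac{\Delta}{3}-k\right)^2$, which is at least
$\frac{\Delta^2}{6}-\frac23$. For the left-hand side, note that $3k+q\le n$, that
$q+2\le n$, and that $q+\frac k2\le n-1$. So the left-hand side is at most
$$s+(q+2)\ell+2n\ell+n-1\le s+4n\ell-1\le\frac{\Delta^2}{6}-1.$$
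This proves~\eqref{eq:count}.

By Lemma~\ref{lem:steer}, the process hits $\G$ with probability
$p\le n^3m\theta/5$. Thus $2p+6m\theta\le\epsilon$. Since $\Delta-k\ge2\Delta/3$,
the first claim follows from Lemma~\ref{lem:reduction}.

Let $V,W,y$ be as in the definition of being hidden at time $m$. Any function of
$V$ equals $y$ with probability at most $2^{-2\Delta/3}\le\theta\le\epsilon/2$.
Passing from $(V,y)$ to $(R_m,x)$ changes this probability by at most
$\epsilon/2$.
\end{proof}

\begin{corollary}\label{cor:prg}
In the setting of Theorem~\ref{thm:main}, let $R^*_t$ be the vertex reached at
time $t$ when $b_1,\ldots,b_m$ are replaced by independent uniform bits. Then
$$\big|\P_{R_m}-\P_{R^*_m}\big|_1\le3m\epsilon.$$
\end{corollary}

\begin{proof}
Let $\U$ be the uniform distribution on $\F^n\times\F$, and let $V,W,y$ be as in
the definition of being hidden at time $t-1$. Given $V$, $W$ and an independent
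uniform vector $a$, the bit $a\cdot y$ is uniform unless $a\in\dir(W)^\perp$.
Hence
$$\big|\P_{V,a,a\cdot y}-\P_V\times\U\big|_1\le2^{-2\Delta/3}\le\epsilon.$$
Replacing $(V,y)$ by $(R_{t-1},x)$ moves each of these two distributions by at most
$\epsilon$. So $\big|\P_{R_{t-1},a_t,b_t}-\P_{R_{t-1}}\times\U\big|_1\le3\epsilon$.
Following one edge of the program, we get
$$\big|\P_{R_t}-\P_{R^*_t}\big|_1\le\big|\P_{R_{t-1}}-\P_{R^*_{t-1}}\big|_1+3\epsilon,$$
and the corollary follows by induction.
\end{proof}

\begin{remark}
The gap between the constants $\frac16$ and $\frac14$ comes entirely from
Lemma~\ref{lem:group}. Suppose that the program is affine in the sense
of~\cite[Definition~5.2]{Raz16}, and pass to standard form. Intersect the label of
$R_t$ with $A(R_t)$. The directions of these intersections form a subspace
process, with at most one target per vertex. By Lemma~\ref{lem:steer} with
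$k=\lfloor\Delta/2\rfloor$, reaching a one-point label with constant probability
requires $s\ge\Delta^2/4-O(n\log(nm))$.
\end{remark}

\section{A Matching Upper Bound}\label{sec:upper}

The learner uses the buffer for two purposes at once. The last $q$ coordinates of
the stored vectors serve to eliminate $q$ variables, and the first $\ell$
coordinates serve as writable memory. Encoding data by rejection sampling is a
standard idea in steganography~\cite{HLvA}. The compact form of Gaussian
elimination is the one in~\cite[Footnote~1]{Raz16}.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Write $a=(a',a'')$ and $x=(x',x'')$, with $a',x'\in\F^\Delta$ and
$a'',x''\in\F^q$. The {\em tag} of a sample is the first $\ell$ bits of $a'$.

\subsubsection*{Writing into the Buffer:}

To write $\tau\in\F^\ell$ into position $i$, wait for the first sample with tag
$\tau$, and store it in position~$i$. The expected wait is $2^\ell$ samples. The
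part $a''$ of the stored sample is uniform, and is independent of everything
before the write. We begin by writing zero into all positions.

Set aside $Cn$ bits of memory as a workspace. The rest of the memory, together
with the $q$ tags, forms an array of at least $\Delta^2/4$ bits. The array can be
read freely. Any one bit of it can be changed using at most $2^\ell$ samples in
expectation.

\subsubsection*{Obtaining an Equation in $x'$:}

To {\em refresh} the buffer, rewrite every position with its current tag, and
repeat until the $q\times q$ matrix of the parts $a''$ is invertible. Each
attempt produces a uniform matrix, which is invertible with probability more than
$1/4$. So a refresh takes at most $4q2^\ell$ samples in expectation, and leaves the
array unchanged.

After a refresh, read one more sample $(a,b)$. Add to it the unique combination of
stored samples that cancels $a''$. The result is a correct equation
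$u\cdot x'=\beta$, which we put in the workspace. Since $a'$ is independent of
$a''$ and of the past, $u$ is uniform in $\F^\Delta$ and independent of the past.

\subsubsection*{Solving for $x$:}

At stage $j$ we hold $j$ equations in $x'$, with coefficient matrix $(I_j\mid M)$.
The $j\times(\Delta-j)$ matrix $M$ is kept row by row in the array. The right-hand
sides are kept in the workspace.

Obtain a new equation, and clear its first $j$ coefficients using the $j$ equations
held. With probability $\frac12$, its coefficient number $j+1$ is~1. If it is not,
discard the equation and try again. If it is, go over the old rows in order. Copy
each row into the workspace, use the new equation to clear its coefficient number
$j+1$, and write it back without that coefficient, directly after the preceding
row. The rows get shorter, so no unread row is overwritten. Finally, append the
new row. The array is large enough, since $j(\Delta-j)\le\Delta^2/4$ for all $j$.

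After $\Delta$ stages we know $x'$. After one more refresh, the buffer determines
$x''$ from $x'$, and we output $x$.

The workspace holds a constant number of vectors and counters, so $Cn$ bits
suffice. A stage uses two refreshes and two further samples in expectation, and
writes at most $\Delta^2/4$ bits. The expected number of samples is therefore
$O(n^32^\ell)$. For $C$ large enough, Markov's inequality shows that the learner
finishes within $Cn^32^\ell$ samples with probability at least $0.99$. Whenever it
finishes, it is correct.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tight}]
For the first part, let $\ell=\lceil3\log m\rceil\le4\log m$. Then
$$s+4n\ell\le16(s+n\log m)\le\Delta^2/6,$$
and Theorem~\ref{thm:lower} bounds the success probability by $n^3/m^2\le1/m$.

For the second part, note that $\sqrt m\ge Cn^3$ for large $n$. If
$s\ge\Delta^2/2$, then $s\ge Cn+\Delta^2/4$, and we apply
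Theorem~\ref{thm:upper} with $\ell=0$. Otherwise, $\log m\ge9\Delta^2/n$, and there
are two cases.

If $q\ge n/2$, let $\ell=\lceil\Delta^2/(2n)\rceil\le\Delta$. Then
$q\ell\ge\Delta^2/4$ and $2^\ell\le2m^{1/18}\le\sqrt m$. So
Theorem~\ref{thm:upper} applies.

If $q<n/2$, then $m\ge2^{2n}$. The learner records the label of each unit vector
when it appears. It misses one of them with probability at most
$n(1-2^{-n})^m\le0.01$.
\end{proof}

\end{document}
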